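# A Short Convergence Proof for the Projected-Reflected Subgradient-Extragradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gibali, Iyiola, Akinyemi and Shehu proved that their adaptive reflected subgradient-extragradient method converges weakly for a solvable variational inequality in a real Hilbert space, provided the operator is pseudo-monotone, Lipschitz continuous and sequentially weakly continuous. We give a short, self-contained proof of this theorem. The new iterate and the new reflected point are convex combinations of the same two points, and as a result the larger of their distances to a solution never increases. This replaces the inertial energy estimates and the auxiliary lemma on real sequences. Weak cluster points are identified with one fixed feasible point instead of a sequence of perturbed points. The proof covers all relaxation parameters in $[\alpha,1/2]$ with $\alpha>0$, whether or not they are nondecreasing.

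**Keywords:** variational inequality; reflected step; subgradient-extragradient; pseudo-monotone mapping; weak convergence

**MSC:** 47J20; 47J25; 65K15

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. The variational inequality problem asks for a point $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge 0\quad\forall x\in C. \tag{1}$$

We write $VI(C,A)$ for the set of such points.

Korpelevich's extragradient method [1] for (1) projects onto $C$ twice per iteration. Censor, Gibali and Reich [2] exchanged one of these projections for a projection onto a half-space. Malitsky [3] removed it by evaluating $A$ at the reflected point $2x_n-x_{n-1}$. Gibali, Iyiola, Akinyemi and Shehu [4] combined the two devices in a scheme of the form

$$\begin{cases} w_n=2x_n-x_{n-1},\\ u_n=P_{T_n}(w_n),\\ x_{n+1}=(1-\alpha_n)x_n+\alpha_nu_n,\end{cases} \tag{2}$$

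where the half-space $T_n$ is built from one projection onto $C$. Their main result [4, Theorem 4] is that $\{x_n\}$ converges weakly to a solution under Conditions 1–3 below, when

$$0<\alpha\le\alpha_n\le\alpha_{n+1}<\frac1{2+\delta}\quad\text{for some }\delta>0. \tag{3}$$

Their proof has two long parts. The first treats (2) as an inertial method in the manner of Alvarez and Attouch [5]. For a solution $p$, it uses the energy

$$\Gamma_n=\|x_n-p\|^2-\alpha_n\|x_{n-1}-p\|^2+2\alpha_n\|x_n-x_{n-1}\|^2. \tag{4}$$

One shows that $\Gamma_n$ is nonincreasing, bounds it from below by a geometric series, and deduces that $\sum\|x_{n+1}-x_n\|^2<\infty$. A lemma on second-order recursive inequalities [5,6] then gives the convergence of $\|x_n-p\|$. The same pattern appears in analyses of related inertial schemes [7,8], including the recent double inertial method of Singh and Chandok [9]. Cortild and Peypouquet [10] treat a general class of fixed point iterations containing the form (2). For that form, their theorem also requires $\{\alpha_n\}$ to be nondecreasing, and it leaves the identification of weak cluster points to a demiclosedness hypothesis.

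The second part is this identification. Following Vuong [11] (see also [12]), it perturbs a test point by $\epsilon_kAy_{N_k}/\|Ay_{N_k}\|^2$ along a suitably chosen subsequence. It then shows that the perturbations vanish and applies the pseudo-monotone Minty lemma [13].

Our aim is a proof that needs neither part. It rests on the observation that (2) gives

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nu_n,\qquad w_{n+1}=(1-2\alpha_n)x_n+2\alpha_nu_n. \tag{5}$$

Thus, for $0<\alpha_n\le1/2$, the reflected point stays on the segment $[x_n,u_n]$. Convexity then shows that $\max\{\|x_n-p\|,\|w_n-p\|\}$ is nonincreasing. For the cluster points, we apply the contrapositive of pseudo-monotonicity at one fixed point of $C$.

Several ingredients are classical. A maximum of distances is a standard Lyapunov function for asynchronous iterations [14,15], although we have not seen it combined with (5). The step size argument is that of Yang and Liu [16], and the half-space estimate in Lemma 1 comes from projection and contraction methods [17,18]. Moving a test point along a segment is Minty's device [19], and the closing uniqueness argument is Opial's [20]. Each of these is proved where it is used.

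Section 2 fixes the terminology. Section 3 states the method and proves its convergence. Section 4 compares the argument with the earlier one.

## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence.

**Definition 1.** *An operator $A:H\to H$ is called:*

1. *$L$-Lipschitz continuous, with $L>0$, if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$;*
2. *monotone if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in H$;*
3. *pseudo-monotone if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in H$;*
4. *sequentially weakly continuous if $z_k\rightharpoonup z$ implies $Az_k\rightharpoonup Az$.*

Let $K\subseteq H$ be nonempty, closed and convex, and let $u=P_K(w)$ be the point of $K$ nearest to $w$. For every $q\in K$,

$$\langle w-u,q-u\rangle\le0, \tag{6}$$

$$\|u-q\|^2\le\|w-q\|^2-\|w-u\|^2. \tag{7}$$

Indeed, (6) holds because $t\mapsto\|w-u-t(q-u)\|^2$ attains its minimum over $[0,1]$ at $t=0$. Inequality (7) follows from (6) on expanding $\|(w-u)-(q-u)\|^2$.

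We also use two textbook facts: a bounded sequence in $H$ has a weakly convergent subsequence, and a closed convex set is weakly closed.

## 3. Main Results

The assumptions on the problem are exactly those of [4].

**Condition 1.** *The set $C\subseteq H$ is nonempty, closed and convex.*

**Condition 2.** *The operator $A:H\to H$ is pseudo-monotone, $L$-Lipschitz continuous and sequentially weakly continuous.*

**Condition 3.** *$VI(C,A)\neq\emptyset$.*

On the relaxation parameters we impose only the following consequence of (3):

$$0<\alpha\le\alpha_n\le\tfrac12\quad\forall n\ge1. \tag{8}$$

---

**Algorithm 1** ([4, Algorithm 3]).

**Initialization:** Choose $\lambda_1>0$, $\mu\in(0,1)$ and $x_0,x_1\in H$. For $n=1,2,\dots$, perform the following steps.

**Step 1.** Set
$$w_n=2x_n-x_{n-1},\qquad y_n=P_C(w_n-\lambda_nAw_n).$$

**Step 2.** Set
$$d_n=w_n-y_n-\lambda_n(Aw_n-Ay_n),\qquad T_n=\{x\in H:\langle d_n,x-y_n\rangle\le0\},$$
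$$u_n=P_{T_n}(w_n),\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nu_n.$$

**Update:**
$$\lambda_{n+1}=\begin{cases}\min\left\{\dfrac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\lambda_n\right\}&\text{if }Aw_n\ne Ay_n,\\[2mm] \lambda_n&\text{otherwise.}\end{cases} \tag{9}$$

---

**Remark 1.** *The set $T_n$ is closed, convex and contains $y_n$, so $u_n$ is well defined. In [4], the initial step size is called $\lambda_0$, and there is a stopping test which requires $x_n=w_n=y_n$. In that event $x_n$ solves (1) by (6), and the iteration above stays at $x_n$. Omitting the test therefore loses nothing.*

We begin with the properties of the half-space step.

**Lemma 1.** *Under Conditions 1–3, the sequences of Algorithm 1 have the following properties.*

*(i) For every $n$, we have $VI(C,A)\subseteq T_n$ and*

$$\langle d_n,x-y_n\rangle\le\lambda_n\langle Ay_n,x-y_n\rangle\quad\forall x\in C. \tag{10}$$

*(ii) If $w_n-u_n\to0$, then $w_n-y_n\to0$ and $d_n/\lambda_n\to0$.*

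**Proof.** (i) Inequality (10) is (6) for the projection defining $y_n$. If $p\in VI(C,A)$, then $\langle Ap,y_n-p\rangle\ge0$, so $\langle Ay_n,y_n-p\rangle\ge0$ by pseudo-monotonicity. Taking $x=p$ in (10) gives $p\in T_n$.

(ii) By (9) and Lipschitz continuity, $\{\lambda_n\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/L\}$. It therefore has a positive limit, and $\kappa_n:=\mu\lambda_n/\lambda_{n+1}\to\mu<1$. Rule (9) also gives $\lambda_n\|Aw_n-Ay_n\|\le\kappa_n\|w_n-y_n\|$, and hence $\|d_n\|\le(1+\kappa_n)\|w_n-y_n\|$. These two bounds, with $u_n\in T_n$ for the middle inequality, yield

$$(1-\kappa_n)\|w_n-y_n\|^2\le\langle d_n,w_n-y_n\rangle\le\langle d_n,w_n-u_n\rangle\le(1+\kappa_n)\|w_n-y_n\|\,\|w_n-u_n\|.$$

Thus $(1-\kappa_n)\|w_n-y_n\|\le(1+\kappa_n)\|w_n-u_n\|$. It follows that $w_n-y_n\to0$, and then that $d_n/\lambda_n\to0$. $\square$

The next lemma says that a weak limit of approximate solutions is a solution.

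**Lemma 2.** *Assume Conditions 1 and 2. Let $\{z_k\}\subseteq C$ satisfy $z_k\rightharpoonup z$ and*

$$\liminf_{k\to\infty}\langle Az_k,x-z_k\rangle\ge0\quad\forall x\in C. \tag{11}$$

*Then $z\in VI(C,A)$.*

**Proof.** Since $C$ is weakly closed, $z\in C$. Suppose that $\langle Az,x-z\rangle<0$ for some $x\in C$. By continuity of $A$, we can fix $s\in(0,1)$ so small that $v:=z+s(x-z)\in C$ satisfies $\langle Av,x-z\rangle<0$. Then

$$\langle Av,v-z_k\rangle\to s\langle Av,x-z\rangle<0. \tag{12}$$

By the contrapositive of pseudo-monotonicity, $\langle Az_k,v-z_k\rangle<0$ for all large $k$. For these $k$, using $Az_k\rightharpoonup Az$, we obtain

$$\langle Az_k,x-z_k\rangle<\langle Az_k,x-v\rangle\to(1-s)\langle Az,x-z\rangle<0.$$

This contradicts (11). $\square$

Since (3) implies (8), the following result contains [4, Theorem 4].

**Theorem 1.** *Assume Conditions 1–3 and (8). Then the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point of $VI(C,A)$.*

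**Proof.** Fix any $p\in VI(C,A)$, and put

$$M_n:=\max\{\|x_n-p\|^2,\ \|w_n-p\|^2\}.$$

**Claim 1.** *For every $n\ge1$, we have $M_{n+1}\le M_n-\alpha\|w_n-u_n\|^2$.*

By (5) and (8), each of $x_{n+1}$ and $w_{n+1}$ has the form $(1-t)x_n+tu_n$ with $t\in[\alpha,1]$. Since $p\in T_n$ by Lemma 1(i), convexity of $\|\cdot\|^2$ and (7) give, for every such $t$,

$$\begin{aligned}\|(1-t)x_n+tu_n-p\|^2&\le(1-t)\|x_n-p\|^2+t\big(\|w_n-p\|^2-\|w_n-u_n\|^2\big)\\&\le M_n-\alpha\|w_n-u_n\|^2.\end{aligned}$$

This proves the claim. Consequently, $\{M_n\}$ converges, $\{x_n\}$ and $\{w_n\}$ are bounded, and $w_n-u_n\to0$.

**Claim 2.** *We have $w_n-x_n\to0$, and $\lim_{n\to\infty}\|x_n-p\|$ exists.*

By (5) and (8),

$$\|w_{n+1}-x_{n+1}\|=\alpha_n\|u_n-x_n\|\le\tfrac12\|u_n-w_n\|+\tfrac12\|w_n-x_n\|.$$

Hence the finite number $\ell:=\limsup_{n}\|w_n-x_n\|$ satisfies $\ell\le\ell/2$, so $\ell=0$. The second assertion follows from $0\le\sqrt{M_n}-\|x_n-p\|\le\|w_n-x_n\|$.

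**Claim 3.** *The sequence $\{x_n\}$ converges weakly to a solution.*

By Lemma 1(ii) and Claim 2, we have $x_n-y_n\to0$ and $d_n/\lambda_n\to0$. In particular, $\{y_n\}$ is bounded, and (10) gives

$$\langle Ay_n,x-y_n\rangle\ge\langle d_n/\lambda_n,x-y_n\rangle\to0\quad\forall x\in C.$$

If $x_{n_k}\rightharpoonup z$, then $y_{n_k}\rightharpoonup z$, so Lemma 2 with $z_k=y_{n_k}$ shows that $z\in VI(C,A)$.

Now let $z$ and $z'$ be weak limits of subsequences of $\{x_n\}$. Both are solutions, so by Claim 2 the sequence

$$2\langle x_n,z-z'\rangle=\|x_n-z'\|^2-\|x_n-z\|^2+\|z\|^2-\|z'\|^2$$

converges. Comparing its limits along the two subsequences gives $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. The bounded sequence $\{x_n\}$ thus has exactly one weak sequential cluster point. It converges weakly to that point, which lies in $VI(C,A)$. $\square$

**Remark 2.** *As noted in [4, Remark 3], sequential weak continuity can be dropped when $A$ is monotone. Here it is used only in the last display of the proof of Lemma 2. For monotone $A$, we have $\langle Az_k,v-z_k\rangle\le\langle Av,v-z_k\rangle$, so (12) already contradicts (11) at the point $v$.*

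## 4. Discussion

The proof relies only on the elementary Hilbert space facts of Section 2. Table 1 lists what each step replaces.

**Table 1.** The two proofs compared.

| Task | Proof in [4] | Present proof |
|---|---|---|
| Boundedness and vanishing increments | Energy (4), monotonicity of $\{\alpha_n\}$, geometric series bounds, square summability | One convexity inequality for $M_n$, then $\ell\le\ell/2$ |
| Convergence of the distance to a solution | Quoted lemma on second-order recursive inequalities | Monotonicity of $M_n$ and the triangle inequality |
| $w_n-y_n\to0$ | Quoted error bound for sublevel sets and a fourth-power estimate | Cauchy–Schwarz |
| Weak cluster points are solutions | Tolerances $\epsilon_k$, a further subsequence, normalized perturbations, weak lower semicontinuity of the norm, Minty's lemma | One fixed point $v$ on the segment $[z,x]$ |

Identity (5) also explains the constant $1/2$ in (3): it is the largest relaxation parameter for which $w_{n+1}$ is guaranteed to lie in $[x_n,u_n]$. The other two restrictions in (3), namely the margin $\delta$ and the monotonicity of $\{\alpha_n\}$, serve the energy argument and are not needed for convergence.
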